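# Sharp Degrees of Freedom for Heterogeneity Tests in Causally Interpretable Meta-Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally interpretable meta-mediation analysis pairs the outcome mechanism of each study with the mediator mechanism of every study, which produces a matrix of standardized indirect effects. Homogeneity or additivity of this matrix amounts to an $I\times J$ array of restrictions, and the usual Wald test assigns it $IJ$ degrees of freedom. However, the restrictions are bilinear and become singular on part of the null hypothesis. In this work, we determine which calibrations are valid on the whole null hypothesis. When $I,J\ge2$, no fixed critical value is valid for the Wald statistic. In a two-stratum example, its null limit grows linearly with the chi-square divergence between the target and study populations. For the minimum-distance (Gaussian likelihood ratio) statistic, the smallest integer number of degrees of freedom that is asymptotically valid under every null distribution is exactly $IJ+(I-1)(J-1)$. The nominal $IJ$ suffices if the outcome studies have proportional precision across covariate strata. For balanced designs, we prove an exact Gaussian inequality that makes both tests uniformly valid with $IJ$ degrees of freedom. In general designs, $2IJ$ is uniformly valid for the minimum-distance test.

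**Keywords:** Mediation Analysis, Meta-analysis, Heterogeneity, Singular hypotheses, Likelihood ratio test.

## 1 Introduction

Causally interpretable meta-analysis standardizes study results to one target population before combining them [1, 2]. Beclin, Courrèges-Vartanian, Lefebvre and Vo [3] extended this approach to mediation. Their estimand $\zeta_{k,p}$ is the natural indirect effect in the target population when the outcome mechanism comes from study $k$ and the mediator mechanism from study $p$. They decompose the variation of the $K\times P$ matrix $\zeta$ into outcome-related, mediator-related and interaction components. They also propose Wald tests of homogeneity, with $K(P-1)$ degrees of freedom in the mediator case. The decomposition has since been extended to federated survival data [4].

The $KP$ entries of $\hat\zeta$ are built from only $K+P$ estimated mechanisms. As a result, the asymptotic covariance matrix of the tested contrasts need not be invertible, as chi-square theory requires. In a single mediation study, this kind of singularity arises when both paths are absent [5]. Here it already arises when all studies share the same mechanisms, however strong the indirect effect. It also arises when the mechanisms differ along a few directions that cancel in the target population. It is therefore natural to ask how many degrees of freedom these tests need.

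In this paper, we answer that question for a binary mediator and any finite number of covariate strata. The Wald test can reject a true null hypothesis with probability arbitrarily close to one. The minimum-distance test can be repaired by increasing its degrees of freedom, and we find the exact increase. For mediator-related heterogeneity, $K(P-1)$ must be replaced by
$$K(P-1)+(K-1)(P-2).$$
We also identify designs in which no increase is needed. Section 2 introduces the hypotheses and statistics, Section 3 states the results, and Section 4 gives numerical values. Proofs are in the Appendices.

## 2 Heterogeneity of standardized indirect effects

We use the design of [3], with $2\le K\le P$. Studies $S=1,\ldots,K$ record a binary exposure $A$, a mediator $M$ and an outcome $Y$. Studies $S=K+1,\ldots,P$ record $A$ and $M$. Covariates $C$ are recorded in every study and in the target population $S=0$. The events $R=0$ and $\tilde R=0$ indicate that $M$ and $Y$ are observed.

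Let $M$ be binary, let $C\in\{1,\ldots,d\}$, and fix $a\neq a^*$. Write
$$
\begin{aligned}
\pi_c&=\mathbb P(C=c\mid S=0),\\
Q_k(c,m)&=\mathbb E(Y\mid S=k,C=c,A=a,M=m,R=\tilde R=0),\\
f_p^{a'}(c)&=\mathbb P(M=1\mid S=p,C=c,A=a',R=0).
\end{aligned}
$$

**Assumption 1 (Sampling and positivity).** The $n$ records are independent and identically distributed. All conditioning events above have positive probability, $\pi_c>0$, and $0<f_p^{a'}(c)<1$. The variance $v_k(c,m)$ of $Y$ in the cell defining $Q_k(c,m)$ is finite and positive.

Put $\beta_k(c)=Q_k(c,1)-Q_k(c,0)$ and $\gamma_p(c)=f_p^a(c)-f_p^{a^*}(c)$. Under the causal and missing-at-random assumptions of [3], their identification formula becomes
$$
\zeta_{k,p}=\sum_{c=1}^d\pi_c\beta_k(c)\gamma_p(c),\qquad\text{that is,}\qquad \zeta=B^\top\Pi G. \tag{1}
$$
Here $B$ and $G$ have columns $\beta_k$ and $\gamma_p$, and $\Pi=\operatorname{diag}(\pi)$.

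### 2.1 Pre-existing results

Three lines of work bear on tests about (1). The first concerns Wald statistics at singular points. Glonek [5] treated a product of two scalars. Gaffke and co-authors [6, 7] developed second-order theory and studied conservativeness for a regression hypothesis in which a matrix times a vector vanishes. Drton and Xiao [8] obtained distributions and bounds for a single polynomial restriction. For several restrictions, Dufour, Renault and Zinde-Walsh [9] showed that the statistic can over-reject or diverge. Their general bounds involve the dimension of the parameter, which here grows with $d$.

The second concerns likelihood ratio and minimum-distance statistics. Their limit is a squared distance to a tangent cone [10], and Drton [11] showed that chi-square calibration can fail at singular points. Andrews and Mikusheva [12] gave critical values based on curvature, which approach the projection bound as the curvature grows. That bound uses one degree of freedom per parameter. Bei and Navjeevan [13] gave conditions under which $\chi^2_1$ calibration is uniformly valid for one restriction on two parameters, including a single indirect effect. They proposed a bootstrap for more general scalar restrictions. Concordet [14] identified least favourable laws for semidefinite rank hypotheses under isotropy.

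The third concerns Gaussian measures of tubes. Klartag [15] proved that a tube around the zero set of a holomorphic map vanishing at the origin has at least the Gaussian measure of the corresponding tube around a linear subspace. That theorem does not apply to real varieties.

To our knowledge, the degrees of freedom needed to test that a product of two real matrices vanishes have not been determined.

### 2.2 The hypotheses

Let $D_K$ be the $K\times(K-1)$ matrix with columns $e_k-e_K$. We consider three hypotheses of the form $L^\top\zeta L'=0$, where $L$ has $I$ columns and $L'$ has $J$ columns.

| Hypothesis | $L$ | $L'$ | $I$ | $J$ |
|---|---|---|---|---|
| No mediator-related heterogeneity | $\mathrm{Id}_K$ | $D_P$ | $K$ | $P-1$ |
| No outcome-related heterogeneity | $D_K$ | $\mathrm{Id}_P$ | $K-1$ | $P$ |
| No interaction | $D_K$ | $D_P$ | $K-1$ | $P-1$ |

The first two are tested in [3]. The third is the additivity condition behind their random-effects model. Fix any one of the three, and set $U=BL$, $V=\Pi GL'$ and $\theta=(U,V)$. The hypothesis is then
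$$
H_0:\ \theta\in\mathcal V=\{(U,V)\in\mathbb R^{d\times I}\times\mathbb R^{d\times J}:U^\top V=0\}.
$$
Throughout,
$$
q=IJ,\qquad \nu=IJ+(I-1)(J-1),\qquad r=\operatorname{rank}U,\qquad s=\operatorname{rank}V.
$$

### 2.3 Estimators and test statistics

We estimate $\pi$, $Q$ and $f$ by cell averages. With saturated nuisance models, the G-formula, one-step and TMLE estimators of [3] all equal the resulting plug-in estimator, because residuals sum to zero within cells.

The estimators $\hat\beta_k(c)$, $\hat\gamma_p(c)$ and the vector $\hat\pi$ have mutually orthogonal influence functions. The asymptotic variances of the first two are
$$
\begin{aligned}
\sigma^2_\beta(k,c)&=\sum_{m=0}^1\frac{v_k(c,m)}{\mathbb P(S=k,C=c,A=a,M=m,R=\tilde R=0)},\\
\sigma^2_\gamma(p,c)&=\sum_{a'=0}^1\frac{f_p^{a'}(c)\{1-f_p^{a'}(c)\}}{\mathbb P(S=p,C=c,A=a',R=0)}.
\end{aligned}\tag{2}
$$
Hence, with $\hat\Omega$ the plug-in covariance estimator,
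$$
\sqrt n(\hat\theta-\theta)\xrightarrow{D}Z=(Z^U,Z^V)\sim N(0,\Omega),\qquad \hat\Omega\xrightarrow{P}\Omega=\Omega_U\oplus\Omega_V\succ0. \tag{3}
$$
The variability of $\hat\pi$ is included in $\Omega_V$. All results also hold when $\pi$ is known and $\hat\pi=\pi$.

Let $\|z\|_\Omega^2=\operatorname{vec}(z)^\top\Omega^{-1}\operatorname{vec}(z)$. For any pair $\theta=(U,V)$, define
$$
\begin{aligned}
T(\theta,\Omega)&=\min\{\|\theta-\theta'\|_\Omega^2:\theta'\in\mathcal V\},\\
W(\theta,\Omega)&=\min\{\|(x,y)\|^2_\Omega:x^\top V+U^\top y=U^\top V\}.
\end{aligned}\tag{4}
$$
The minimum-distance statistic $T_n=T(\sqrt n\hat\theta,\hat\Omega)$ is the likelihood ratio statistic of the Gaussian approximation (3).

The second minimum is always feasible, since one may take $(x,y)=(U,0)$. The formula for a minimum-norm solution gives
$$
W_n=W(\sqrt n\hat\theta,\hat\Omega)=n\operatorname{vec}(\hat U^\top\hat V)^\top\,\hat\Gamma^{+}\operatorname{vec}(\hat U^\top\hat V).
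$$
Here $\hat\Gamma$ is the delta-method covariance matrix of the contrasts, which is also the empirical covariance matrix of their estimated influence functions. Thus $W_n$ is the Wald statistic of [3], with a generalized inverse when one is needed.

Both statistics are invariant under $(U,V)\mapsto(E^{-\top}UF,\,EVF')$ for invertible $E,F,F'$, provided the covariance is transformed accordingly.

Two covariance structures will be important.

* $\Omega_U$ is **separable** if $\Omega_U=\Psi\otimes\Sigma$, so that columns $i,i'$ of $Z^U$ have covariance $\Psi_{ii'}\Sigma$. This holds when $\sigma^2_\beta(k,c)$ is a study factor times a stratum factor. Separability of $\Omega_V$ is defined in the same way.
* $\Omega$ is **balanced** if $\Omega_U=\Psi\otimes\Sigma$ and $\Omega_V=\Psi'\otimes\Sigma^{-1}$. For known $\pi$, this holds when both variances in (2) are study factors times $1/\pi_c$. Each study then distributes its information over strata in proportion to the target population.

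*Remark 2.1.* The upper bounds below use only (3). They therefore cover other finite-dimensional bilinear models, such as categorical mediators or linear models with several mediators. A homoscedastic linear model with a common residual mediator covariance $\Sigma_M$ is balanced, since its two coefficient vectors have covariances proportional to $\Sigma_M^{-1}$ and $\Sigma_M$.

## 3 Calibration of the heterogeneity tests

We write $\le_{\rm st}$ for stochastic order. We write $T_n\lesssim\chi^2_m$ if $\limsup_n\mathbb P(T_n>t)\le\mathbb P(\chi^2_m>t)$ for all $t>0$. In Sections 3.1 and 3.2, the data distribution is fixed as $n\to\infty$.

### 3.1 The Wald test

Consider the following example with two strata and no missing data.

* The target has $\pi=(1/2,1/2)$, and every study has stratum probabilities $(g,1-g)$.
* Exposure is assigned by a fair coin.
* The mediator satisfies $f_p^a(c)=1/2$ and $\gamma_p=b'_p(1,-1)^\top$, with $|b'_p|<1/2$.
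* In study $k$, the outcome is $b_kM$ plus independent standard normal noise.

Suppose that neither the $b_k$ nor the $b'_p$ are all equal. Every $\zeta_{k,p}$ is zero, so all three hypotheses hold. The chi-square divergence of the target from the study populations is
$$
\delta=\frac{1}{4g(1-g)}-1 .
$$

**Theorem 1.** *Suppose that $H_0$ holds.*

*(a) If $r=I$ or $s=J$, then $W_n\xrightarrow{D}\chi^2_q$. If $r=0$ or $s=0$, then $W_n\lesssim\chi^2_q$. In particular, $W_n\lesssim\chi^2_q$ whenever $\min(I,J)=1$.*

*(b) If $I,J\ge2$, then in the example above*
$$
W_n\xrightarrow{D}X_0+X_1+X_2+4\delta\,\frac{X_1X_2}{X_1+X_2}, \tag{5}
$$
*where $X_0\sim\chi^2_1$, $X_1\sim\chi^2_{I-1}$ and $X_2\sim\chi^2_{J-1}$ are independent. Consequently, for every finite critical value, the supremum over null distributions of the limiting rejection probability is one.*

Part (a) combines standard regular theory with the kind of conservativeness studied in [5–7]. Part (b) shows that conservativeness ends once both factors have two columns. Two outcome sources and three mediator sources are enough. In that case $\hat\Gamma$ is invertible with probability tending to one, so the failure is not due to the generalized inverse.

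### 3.2 The minimum-distance test

In the same example, $T_n\xrightarrow{D}\chi^2_{I+J-1}$ for every $g$ (Appendix B). A difference between the target and a common study population thus does no harm to this test. Differences among the studies can do harm, and our main result says exactly how much.

**Theorem 2.**

*(a) Under $H_0$, we have $T_n\lesssim\chi^2_{q+rs}$. If $r=I$ or $s=J$, then $T_n\xrightarrow{D}\chi^2_q$. Hence, for every $d$ and every null distribution,*
$$
T_n\lesssim\chi^2_\nu,\qquad \nu=IJ+(I-1)(J-1).
$$

*(b) Let $I,J\ge2$ and $d\ge IJ+1$. For every $t>0$, there is a distribution satisfying Assumption 1, with $\zeta=0$, under which*
$$
\liminf_n\mathbb P(T_n>t)>\mathbb P(\chi^2_{\nu-1}>t).
$$

*(c) Under $H_0$, if at least one of $\Omega_U$ and $\Omega_V$ is separable, then $T_n\lesssim\chi^2_q$.*

At every significance level, $\nu$ is therefore the smallest integer number of degrees of freedom that is valid for all $d$ and all null distributions. This includes $\min(I,J)=1$, where $\nu=q$ is attained by part (a). The ratio $\nu/q$ tends to two as $I,J\to\infty$.

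*Remark 3.1.* Over-rejection requires $0<r<I$ and $0<s<J$. For the mediator test, the mediator mechanisms must differ while giving the same standardized effects. Under the stronger hypothesis $\gamma_1=\cdots=\gamma_P$, we have $s=0$, and both tests are valid with the nominal degrees of freedom.

### 3.3 Exact and uniform bounds

Limits at fixed distributions can be misleading near singular points. The next result holds at every null point of the Gaussian model, and so also covers distributions that change with $n$.

**Theorem 3.** *Let $\theta\in\mathcal V$ and $Z\sim N(0,\Omega)$, where $\Omega=\Omega_U\oplus\Omega_V\succ0$.*

*(a) For every such $\Omega$,*
$$T(\theta+Z,\Omega)\le_{\rm st}\chi^2_{q+\min(Is,Jr)}\le_{\rm st}\chi^2_{2q}.$$

*(b) If $\Omega$ is balanced, then for every $d$,*
$$
W(\theta+Z,\Omega)\le T(\theta+Z,\Omega)\le_{\rm st}\chi^2_q .
$$

*(c) Along any sequence of null distributions satisfying (3), with $\theta_n$ in place of $\theta$, we have $T_n\lesssim\chi^2_{2q}$. If $\Omega$ is balanced, then also $T_n\lesssim\chi^2_q$ and $W_n\lesssim\chi^2_q$.*

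Part (b) is an analogue of Klartag's inequality for the real variety $\mathcal V$. By Theorem 2(b), it is false for general covariances. Theorem 2(b) also shows that the uniform value $2q$ cannot be lowered by more than $2q-\nu=I+J-1$.

*Remark 3.2.* Suppose that $\Omega_0\preceq\Omega\preceq\Lambda\Omega_0$ for a balanced $\Omega_0$. Then (4) and the first inequality in Theorem 3(b) give
$$W(\cdot,\Omega)\le W(\cdot,\Omega_0)\le T(\cdot,\Omega_0)\le\Lambda T(\cdot,\Omega).$$
The Wald statistic can thus be used with the design-dependent calibration $W_n/\Lambda\lesssim\chi^2_\nu$.

## 4 Numerical illustration

The values in this section are approximate evaluations of the laws above, not simulation results. They concern the test of mediator-related heterogeneity at nominal level 5%.

For $K=2$ and $P=3$, the limit (5) gives Wald rejection probabilities of about $0.02$, $0.12$ and $0.25$ for $g=0.5$, $0.1$ and $0.05$. A subgroup forming half of the target and a tenth of each study is enough to double the nominal error rate.

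The table concerns the minimum-distance test. Its last column is the probability that $\chi^2_{\nu-1}$ exceeds the 95% quantile of $\chi^2_q$. By Theorem 2(b), this is a lower bound on the worst-case size of the uncorrected test.

| $K=P$ | Nominal $q$ | Sharp $\nu$ | Uniform $2q$ | Lower bound on uncorrected size |
|---|---|---|---|---|
| 3 | 6 | 8 | 12 | 0.08 |
| 5 | 20 | 32 | 40 | 0.44 |
| 7 | 42 | 72 | 84 | 0.86 |
| 9 | 72 | 128 | 144 | 0.99 |

## 5 Conclusion

The calibration of heterogeneity tests for cross-study indirect effects depends on how the studies distribute their information over covariate strata. In balanced designs, both tests keep their nominal degrees of freedom. When the studies resemble each other but differ from the target, the minimum-distance test remains valid at each fixed null distribution, while the Wald test can fail completely. When the studies also differ from each other, the minimum-distance test needs exactly $(I-1)(J-1)$ additional degrees of freedom in the worst case.

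Several limitations remain. The distributions that establish sharpness have very unequal precision across strata, so the correction will often be conservative. Outside balanced designs, computing $T_n$ requires a global minimum of a nonconvex problem. We have not treated continuous covariates with data-adaptive nuisance estimators. Finally, $\nu$ is exact for fixed distributions. For uniform validity we have shown only that the best integer value lies between $\nu$ and $2q$.

## Appendix A. Local form of the null hypothesis

Fix $\theta=(U,V)\in\mathcal V$. By invariance, we may take $U=[U_1,0]$ and $V=[V_1,0]$, where $U_1$ and $V_1$ have full column ranks $r$ and $s$. Partition $x=[x_1,x_2]$, $y=[y_1,y_2]$, $Z^U$ and $Z^V$ in the same way. Empty blocks are omitted.

Let $z=(x,y)$ and $h>0$. Dividing the four blocks of $(U+hx)^\top(V+hy)$ by $h,h,h,h^2$ gives
$$
\Phi_h(z)=\bigl(x_1^\top V_1+U_1^\top y_1+hx_1^\top y_1,\ \ U_1^\top y_2+hx_1^\top y_2,\ \ x_2^\top V_1+hx_2^\top y_1,\ \ x_2^\top y_2\bigr). \tag{6}
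$$
This formula also defines $\Phi_0$. Its zero set is a closed cone, which in arbitrary coordinates is
$$
\mathcal C=\bigl\{(x,y):x^\top V+U^\top y=0,\ \ (x\lambda)^\top(y\mu)=0\ \text{ for all }\lambda\in\ker U,\ \mu\in\ker V\bigr\}. \tag{7}
$$
The next lemma is Chernoff's argument [10], with the tangent cone computed directly.

**Lemma A.1.** *Under $H_0$ and (3), $T_n\xrightarrow{D}T_\infty:=\min_{z\in\mathcal C}\|Z-z\|^2_\Omega$.*

*Proof.* Put $h=n^{-1/2}$ and $Z_n=\sqrt n(\hat\theta-\theta)$. Then $T_n$ is the squared $\hat\Omega$-distance from $Z_n$ to $\mathcal C_h=\{\Phi_h=0\}$. Each $\mathcal C_h$ contains the origin. By continuity, any limit of points of $\mathcal C_h$ as $h\to0$ lies in $\mathcal C$.

Conversely, let $(x,y)\in\mathcal C$, and define
$$
E=y_1V_1^+-(U_1^+)^\top x_1^\top(\mathrm{Id}-V_1V_1^+).
$$
Then $EV_1=y_1$. Since $U_1^\top y_1=-x_1^\top V_1$, we also have $U_1^\top E=-x_1^\top$. The pair $([U_1,hx_2],[V_1,hy_2])$ belongs to $\mathcal V$. Hence so does
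$$
\bigl((\mathrm{Id}+hE)^{-\top}[U_1,hx_2],\ (\mathrm{Id}+hE)[V_1,hy_2]\bigr)=\theta+h(x,y)+O(h^2).
$$
Thus every point of $\mathcal C$ is a limit of points of $\mathcal C_h$.

For deterministic $z_n\to z$ and $\Omega_n\to\Omega$, these facts show that the $\Omega_n$-distance from $z_n$ to $\mathcal C_h$ converges to the $\Omega$-distance from $z$ to $\mathcal C$. The extended continuous mapping theorem completes the proof. ∎

Rescaling the restrictions does not affect the Wald statistic. With $\Phi_h'$ denoting the derivative,
$$
W_n=\min\{\|\dot z\|^2_{\hat\Omega}:\Phi_h'(Z_n)\dot z=\Phi_h(Z_n)\}. \tag{8}
$$
We will use the fact that the minimum-norm solution of a consistent linear system is continuous in the system and the norm, as long as the rank stays constant.

## Appendix B. Proof of Theorem 1

**Part (a).** The first three blocks of $\Phi_0$ are linear and involve disjoint sets of variables. They have full ranks $rs$, $r(J-s)$ and $(I-r)s$. If $r=I$ or $s=J$, the fourth block is absent, and $\Phi_0$ is a linear map onto $\mathbb R^q$. Both $W_n$ and $T_n$ then converge in distribution to $\chi^2_q$.

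If $s=0$, restrict the minimum in (8) to $\dot x=0$. At $Z_n=(x,y)$, the constraint becomes
$$[U_1+hx_1,x_2]^\top(\dot y-y)=0.$$
The limiting matrix $[U_1,Z_2^U]$ almost surely has the maximal rank $\min(d,I)$, and it is independent of $Z^V$. The restricted minimum therefore converges in distribution to $\chi^2_{J\min(d,I)}$. It is an upper bound for $W_n$. The case $r=0$ is symmetric.

**Part (b).** Put
$$
u=(1,1)^\top,\qquad v=(1,-1)^\top,\qquad \Sigma=\operatorname{diag}\Bigl(\frac1g,\frac1{1-g}\Bigr),\qquad w=\frac1{g(1-g)}.
$$
In the example, $r=s=1$, with $U_1\propto u$ and $V_1\propto v$. By (2), both $Z^U$ and the part of $Z^V$ due to $\hat G$ have separable covariances with stratum factor $\Sigma$. Whiten the study factors and then rotate. This gives the coordinates of Appendix A, in which the columns of these two matrices are independent $N(0,\Sigma)$.

The part of $Z^V$ due to $\hat\pi$ is a random diagonal matrix times $V$, so it affects only the first column. Hence $(Z_1^U,Z_1^V)$ is independent of $(Z_2^U,Z_2^V)$.

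The pairs $\{w^{-1/2}\Sigma v,\,u\}$ and $\{w^{-1/2}\Sigma u,\,v\}$ are orthonormal for the inner product given by $\Sigma^{-1}$. Write
$$
x_2=w^{-1/2}\Sigma v\,\xi^\top+u\,\xi'^\top,\qquad y_2=w^{-1/2}\Sigma u\,\eta^\top+v\,\eta'^\top .
$$
At $z=Z$, the vectors $\xi,\xi'\in\mathbb R^{I-1}$ and $\eta,\eta'\in\mathbb R^{J-1}$ are independent standard normal. We have $u^\top\Sigma u=v^\top\Sigma v=w$ and $v^\top\Sigma^2u=(1-2g)w^2$. The last three blocks of $\Phi_0$ are therefore nonzero multiples of
$$
\eta^\top,\qquad \xi,\qquad \rho\,\xi\eta^\top+\xi\eta'^\top+\xi'\eta^\top, \tag{9}
$$
where $\rho=(1-2g)\sqrt w$ and $\rho^2=4\delta$.

We now solve $\Phi_0'(Z)\dot z=\Phi_0(Z)$ with minimum norm. The first block is one linear equation in $(\dot x_1,\dot y_1)$. It contributes $X_0\sim\chi^2_1$, independently of the rest. The next two blocks force $\dot\xi=\xi$ and $\dot\eta=\eta$, and contribute $X_1=|\xi|^2$ and $X_2=|\eta|^2$. The last block then reduces to
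$$
\xi\dot\eta'^\top+\dot\xi'\eta^\top=-\rho\,\xi\eta^\top .
$$
Almost surely $\xi,\eta\ne0$. The solutions are then $\dot\xi'=\alpha\xi$ and $\dot\eta'=\alpha'\eta$ with $\alpha+\alpha'=-\rho$. Minimizing $\alpha^2X_1+\alpha'^2X_2$ gives $\rho^2X_1X_2/(X_1+X_2)$. The total is the right side of (5).

To pass to the limit in (8), we check that the rank is locally constant. The same calculation shows that $\ker\Phi_0'(Z)$ has dimension four: three dimensions from $(\dot x_1,\dot y_1)$ and one from $\alpha+\alpha'=0$. Thus $\ker\Phi_h'(z)$ has dimension at most four for $(h,z)$ near $(0,Z)$.

For such $(h,z)$ with $h>0$, put $(U',V')=\theta+hz$. The matrix $U'$ has rank two because $\xi\neq0$. The kernel therefore contains the four-dimensional space
$$\{(E^\top U',-EV'):E\in\mathbb R^{2\times2}\}.$$
So the rank is constant, and (5) follows by the extended continuous mapping theorem. The last assertion of the theorem follows by letting $g\to0$. ∎

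By (9), the cone $\mathcal C$ in this example is the linear space defined by the first block of $\Phi_0$ and $\xi=\eta=0$. Lemma A.1 then gives $T_n\xrightarrow{D}\chi^2_{I+J-1}$.

## Appendix C. Proof of Theorem 2

### C.1 Upper bounds

For a centered Gaussian vector, the squared distance in its own covariance norm to a subspace of codimension $m$ is $\chi^2_m$. All projections below use these norms.

**Part (a).** Project $Z^U$ onto $\{x:x^\top V_1=0\}$ and call the result $x^*$. The squared distance is $\chi^2_{Is}$. Next project $Z^V$ onto
$$
\{y:U_1^\top y=0,\ x_2^{*\top}y_2=0\},
$$
and call the result $y^*$. This subspace depends only on $Z^U$ and has codimension at most $rJ+(I-r)(J-s)$. Given $Z^U$, the second squared distance is chi-square with at most that many degrees of freedom.

By (6), $(x^*,y^*)\in\mathcal C$. Since
$$
Is+rJ+(I-r)(J-s)=IJ+rs,
$$
we obtain $T_\infty\le_{\rm st}\chi^2_{q+rs}$. The cases $r=I$ and $s=J$ were treated in Appendix B. In all other cases, $rs\le(I-1)(J-1)$.

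**Part (c).** By symmetry, suppose that $\Omega_U$ is separable. Whitening its study factor and rotating gives $U=[U_1,0]$, with $Z_2^U$ independent of $(Z_1^U,Z^V)$. Project $Z_2^U$ onto $\{x_2:x_2^\top V_1=0\}$. The squared distance is $\chi^2_{(I-r)s}$.

With $x_2$ fixed at this projection, the remaining equations in $\Phi_0=0$ are linear and homogeneous in $(x_1,y)$. There are $rs+r(J-s)+(I-r)(J-s)$ of them. Project $(Z_1^U,Z^V)$ onto their solution space. The two counts add to $IJ$, so conditioning as before gives $T_\infty\le_{\rm st}\chi^2_q$. ∎

### C.2 Realizing Gaussian configurations

**Lemma C.1.** *Let $(U^\circ,V^\circ)\in\mathcal V$, and let $\Omega^\circ$ be diagonal and positive definite. There is a sequence of distributions satisfying Assumption 1, each with $\zeta=0$, whose variables $T_\infty$ converge in distribution to the variable $T_\infty$ associated with $(U^\circ,V^\circ,\Omega^\circ)$.*

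*Proof.* For a fixed cone, the law of $T_\infty$ is weakly continuous in $\Omega\succ0$. It is also unchanged when $\Omega$ is multiplied by a positive scalar.

If $L=\mathrm{Id}_K$, put $B^\circ=U^\circ$. If $L=D_K$, put $B^\circ=[U^\circ,0]$. Define $G^\circ$ from $V^\circ$ in the same way. Then $B^{\circ\top}G^\circ=0$. Assign variances $\omega_{kc}$ and $\omega'_{pc}$ to the entries of $B^\circ$ and $G^\circ$, using the diagonal of $\Omega^\circ$ for the original columns and a number $\omega_0>0$ for any appended column.

For small $\tau>0$, define a distribution with no missing data as follows.

* Take $\mathbb P(S=0)=1/2$ and $\pi_c=1/d$.
* For $p\geq1$, take $\mathbb P(S=p,C=c)=\kappa/\omega'_{pc}$, where $\kappa$ is the normalizing constant.
* Assign $A$ by a fair coin, and take $f^a_p(c)=1/2$ and $f_p^{a^*}(c)=1/2-\tau G^\circ_{cp}$.
* In study $k$ and stratum $c$, let $Y$ be $\tau B^\circ_{ck}M$ plus independent normal noise of variance $\omega_{kc}/(8\omega'_{kc})$.

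Then $\zeta=0$ and $(U,dV)=\tau(U^\circ,V^\circ)$. By invariance we may replace $V$ by $dV$. The cone (7) is then that of $(U^\circ,V^\circ)$ for every $\tau$.

By (2), $\sigma_\beta^2(k,c)=\omega_{kc}/\kappa$, and $\sigma^2_\gamma(p,c)\to\omega'_{pc}/\kappa$ as $\tau\to0$. The contribution of $\hat\pi$ to the covariance is $O(\tau^2)$. Letting first $\tau\to0$ and then $\omega_0\to0$ gives $\kappa\Omega\to\Omega^\circ$, which proves the lemma. ∎

### C.3 The lower bound

We construct a cone whose linear equations make its one quadratic equation definite in the imprecisely estimated coordinates. That single equation then forces many coordinates to vanish. The same mechanism underlies prestress stability of frameworks [16].

Index the columns of $U$ by $i=0,\ldots,I-1$ and those of $V$ by $j=0,\ldots,J-1$. Use one stratum for each pair $(i,j)$, with basis vector $e_{ij}$, and one more stratum, with basis vector $e_*$. In any further strata, $U$ and $V$ are zero. For $i,j\ge1$, set
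$$
u_i=e_*+\sum_{j'\ge0}e_{ij'},\qquad v_j=-e_*+\sum_{i'\ge0}e_{i'j},
$$
and put $u_0=\sum_{i\ge1}u_i$ and $v_0=\sum_{j\ge1}v_j$. Then $U^\top V=0$, $r=I-1$ and $s=J-1$. Each kernel is spanned by a vector $(1,-1,\ldots,-1)^\top$.

In this subsection, $x_i$ and $y_j$ denote single columns. Put $\bar x=x_0-\sum_{i\ge1}x_i$ and $\bar y=y_0-\sum_{j\ge1}y_j$. By (7), points of $\mathcal C$ satisfy, for all $i,j\ge1$,
$$
x_i^\top v_j+u_i^\top y_j=0,\qquad \bar x^\top v_j=0,\qquad u_i^\top\bar y=0,\qquad \bar x^\top\bar y=0. \tag{10}
$$

For $i,j\geq 0$, let $x_{ij}=e_{ij}^\top x_i$ and $y_{ij}=e_{ij}^\top y_j$. Choose a diagonal covariance with the following standard deviations:

* $1$ for the entries $x_{ij}$ with $j\ge1$ and the entries $y_{ij}$ with $i\ge1$;
* $\varepsilon$ for $x_{00}$ and $y_{00}$;
* $\varepsilon^3$ for every other entry of $x$ and $y$.

The first group contains $I(J-1)+(I-1)J=\nu-1$ entries.

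Write each entry of $Z$ as its standard deviation times a standard normal variable. Fix these normal variables and let $\varepsilon\to0$. Let $(x,y)\in\mathcal C$ be a nearest point to $Z$, at squared distance $T_\infty^\varepsilon$. Since $0\in\mathcal C$, this distance is bounded in $\varepsilon$. Every entry of $(x,y)$ is thus at most a constant times its standard deviation in absolute value.

Up to errors $O(\varepsilon^3)$, the four equations in (10) read
$$
x_{ij}+y_{ij}=0,\qquad x_{0j}=\sum_{i\ge1}x_{ij},\qquad y_{i0}=\sum_{j\ge1}y_{ij},\qquad x_{00}y_{00}+\sum_{i,j\ge1}x_{ij}y_{ij}=0 .
$$
The first and last of these give
$$
\sum_{i,j\ge1}x_{ij}^2=x_{00}y_{00}+O(\varepsilon^3). \tag{11}
$$

The right side of (11) is $O(\varepsilon^2)$, so $x_{ij}\to0$ for $i,j\ge1$. The three linear equations then show that all $\nu-1$ entries in the first group tend to zero. The left side of (11) is nonnegative, so every limit point of $(x_{00},y_{00})/\varepsilon$ lies in $\{(z_1,z_2):z_1z_2\ge0\}$. Consequently,
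$$
\liminf_{\varepsilon\to0}T_\infty^\varepsilon\ \ge\ X+\min(N_1^2,N_2^2)\,\mathbf 1\{N_1N_2<0\},
$$
where $X\sim\chi^2_{\nu-1}$ and the standard normal variables $N_1,N_2$ are mutually independent.

The second term is positive with probability $1/2$. Fatou's lemma therefore gives
$$\liminf_{\varepsilon\to0}\mathbb P(T_\infty^\varepsilon>t)>\mathbb P(\chi^2_{\nu-1}>t)\qquad\text{for each }t>0.$$
Fix an $\varepsilon$ for which $\mathbb P(T_\infty^\varepsilon>t)>\mathbb P(\chi^2_{\nu-1}>t)$. Lemma C.1, Lemma A.1 and the portmanteau theorem for the open set $(t,\infty)$ prove part (b). ∎

## Appendix D. Proof of Theorem 3

### D.1 General covariances

Project $U+Z^U$ onto $\{U':U'^\top V=0\}$ and call the result $U^*$. This subspace contains $U$ and has codimension $Is$, so the squared distance is $\chi^2_{Is}$.

Next project $V+Z^V$ onto $\{V':U^{*\top}V'=0\}$. This subspace contains $V$, depends only on $Z^U$, and has codimension at most $q$. The resulting pair lies in $\mathcal V$, so $T(\theta+Z,\Omega)\le_{\rm st}\chi^2_{q+Is}$. Exchanging the roles of $U$ and $V$ proves part (a).

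### D.2 Balanced covariances

We bound the Laplacian of the squared distance and then compare with a squared Bessel process. This strategy is classical for smooth submanifolds [17, 18]. Here an eigenvalue formula lets us include the singular points.

The map $(U,V)\mapsto(\Sigma^{-1/2}U\Psi^{-1/2},\,\Sigma^{1/2}V\Psi'^{-1/2})$ reduces the problem to $\Omega=\mathrm{Id}$. In Steps 1 and 2, $(U,V)$ is an arbitrary pair, and $T$ is its squared Euclidean distance to $\mathcal V$.

**Step 1: a formula for $T$.** A pair lies in $\mathcal V$ exactly when $HU=0$ and $(\mathrm{Id}-H)V=0$ for some orthogonal projection $H$ of $\mathbb R^d$. Hence
$$
T=\min_H\bigl\{\|HU\|^2+\|(\mathrm{Id}-H)V\|^2\bigr\}=\|V\|^2-\sum_i\max(\lambda_i,0), \tag{12}
$$
where $\lambda_1\ge\cdots\ge\lambda_d$ are the eigenvalues of $N=VV^\top-UU^\top$. For every $H$, the pair $(x,y)=(HU,(\mathrm{Id}-H)V)$ satisfies the constraint defining $W$ in (4). Thus $W\le T$.

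**Step 2: the Laplacian of $T$.** Define an open set $O$ of full Lebesgue measure as follows. If $d\ge I+J$, require $[U,V]$ to have full column rank. If $d<I+J$, require $\det N\ne0$; this determinant is then a nonzero polynomial.

At a point of $O$, let $m$ be the number of positive eigenvalues of $N$. It is locally constant. In the first case $m=J$. In the second case, $m\le J$ and $d-m\le I$. In both cases,
$$
(J-m)(I-d+m)\ge0. \tag{13}
$$

The positive eigenvalues are separated from the others, so $T$ is smooth on $O$. Rotate $\mathbb R^d$ so that $N=\operatorname{diag}(\lambda_i)$ at the chosen point, and let $U_i,V_i$ denote rows. For a nearby pair $(U',V')$ with matrix $N'$, second-order perturbation of the sum of the $m$ largest eigenvalues gives
$$
T(U',V')=\sum_{i\le m}|U_i'|^2+\sum_{j>m}|V'_j|^2-\sum_{i\le m<j}\frac{(N'_{ij})^2}{\lambda_i-\lambda_j}+O\bigl(\|(U'-U,V'-V)\|^3\bigr).
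$$
At the chosen point, for $i\le m<j$, we have $N_{ij}=0$ and
$$
|\nabla N_{ij}|^2=|U_i|^2+|U_j|^2+|V_i|^2+|V_j|^2\ge N_{ii}-N_{jj}=\lambda_i-\lambda_j .
$$
Using (13),
$$
\tfrac12\Delta T\le mI+(d-m)J-m(d-m)=IJ-(J-m)(I-d+m)\le q\qquad\text{on }O .
$$

The function $T(z)-|z|^2$ is an infimum of affine functions, so it is concave. The distributional Laplacian of $T$ is therefore a measure whose restriction to any Lebesgue-null set is nonpositive. It follows that $\Delta T\le2q$ on the whole space, in the sense of distributions. As a squared distance, $T$ is also locally Lipschitz, with $|\nabla T|^2=4T$ almost everywhere.

**Step 3: comparison.** Let $\phi$ be smooth, bounded and nondecreasing, with bounded derivatives. For $\xi\sim N(0,\mathrm{Id}_q)$, put
$$
\psi(\tau,x)=\mathbb E\,\phi\bigl(|\sqrt x\,e_1+\sqrt\tau\,\xi|^2\bigr),\qquad \tau,x\ge0 .
$$
The heat equation in $\mathbb R^q$ gives $\psi_\tau=q\psi_x+2x\psi_{xx}$. Differentiating the Poisson mixture for the noncentral chi-square law shows that $\psi_x$ is given by the same formula as $\psi$, with $(\phi,q)$ replaced by $(\phi',q+2)$. Hence $\psi_x\ge0$, and $\psi_x,\psi_{xx}$ are bounded.

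Let $p_\tau$ be the density of $N(\theta,\tau\,\mathrm{Id})$, where $\theta\in\mathcal V$, and define
$$
F(\tau)=\int\psi\{1-\tau,T(z)\}\,p_\tau(z)\,dz,\qquad 0<\tau\le1 .
$$
Apply $\Delta T\le2q$ to the nonnegative, locally Lipschitz test function $\psi_x(1-\tau,T)\,p_\tau$. Mollification and truncation justify this, because $\nabla T$ grows at most linearly and $p_\tau$ has Gaussian decay. Evaluating the derivatives of $\psi$ at $(1-\tau,T)$, we obtain
$$
-\int\psi_x\,\nabla T\cdot\nabla p_\tau\le\int(2q\psi_x+4T\psi_{xx})\,p_\tau=2\int\psi_\tau\,p_\tau .
$$
Since $\partial_\tau p_\tau=\frac12\Delta p_\tau$, it follows that for $0<\tau<1$,
$$
F'(\tau)=-\int\psi_\tau\,p_\tau-\frac12\int\psi_x\,\nabla T\cdot\nabla p_\tau\le0 .
$$
As $T(\theta)=0$, we conclude that
$$
\mathbb E\,\phi\{T(\theta+Z)\}=F(1)\le F(0+)=\psi(1,0)=\mathbb E\,\phi(\chi^2_q).
$$
Approximating indicators of half-lines by such functions $\phi$ proves part (b).

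### D.3 Sequences of distributions

By the Skorokhod representation, we may write $\sqrt n\hat\theta=\sqrt n\theta_n+Z+o_P(1)$. The point $\sqrt n\theta_n$ lies in $\mathcal V$, so parts (a) and (b) apply to $T(\sqrt n\theta_n+Z,\Omega)$ for every $n$.

The function $T(\cdot,\Omega)^{1/2}$ is 1-Lipschitz for $\|\cdot\|_\Omega$, so the $o_P(1)$ term does not affect the asymptotic bounds. By (4), replacing $\Omega$ with $\hat\Omega$ multiplies each statistic by $1+o_P(1)$. When $\Omega$ is balanced, Step 1 of Appendix D.2 also gives $W_n\le\{1+o_P(1)\}T_n$. This proves part (c). ∎
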